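# On the Structure of Invertible Multidifferentials of Flows

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the classical maximum principle the adjoint vector solves a linear differential equation, and in Clarke's nonsmooth version [3] it solves a linear differential inclusion. The version due to H. J. Sussmann [15] dispenses with both. There the reference dynamics is an abstract flow $\{F_{t,s}\}$ over a totally ordered set, and one chooses a *multidifferential* of this flow along the reference trajectory. This is a family of compact sets $\mathbf L_{t,s}$ of linear maps, each a generalized differential of the corresponding $F_{t,s}$, such that

$$\mathbf L_{t,s}\,\mathbf L_{s,r}=\mathbf L_{t,r}\qquad\text{for } r\le s\le t. \tag{1.1}$$

The adjoint equation then takes the integrated form $\zeta(s)\in\zeta(t)\mathbf L_{t,s}$.

Sussmann stresses two features of this setting. First, the integrated equation need not come from a differential one. Second, a map need not have a smallest multidifferential: the zero map of the plane has uncountably many disjoint ones. So one obtains many adjoint equations, each giving its own necessary condition.

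We ask *how much of this freedom survives the identity (1.1)*. Three examples show what an answer must allow for.

**Example 1.1** Let $E_t$ be arbitrary invertible matrices and let $F_{t,s}=E_tE_s^{-1}$. The adjoint vectors can be as irregular as we like, but they become constant in the moving frame $E_t$. So the existence of a differentiated form should be discussed up to a change of frame.

**Example 1.2** Consider $\dot x=ix\log|x|$ in $\mathbb C$, along $x\equiv0$. We will see that the flow is multidifferentiable, and that none of its multidifferentials has a differentiated form, in any frame.

**Example 1.3** Consider $\dot x=|x|+x\sin(t\log|x|)$ in $\mathbb R$, for $1\le t\le2$, along $x\equiv0$. Clarke's adjoint inclusion is $|\dot\zeta|\le(1+\sqrt{1+t^2})|\zeta|$. We will see that one multidifferential gives $|\dot\zeta|\le|\zeta|$, and that no other gives any further restriction.

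We answer the question for *invertible* multidifferentials, that is, those made of linear isomorphisms. All those obtained in [15] from variational equations or inclusions are of this kind. The results are as follows.

(I) *Every invertible multidifferential has finite strain.* There are Euclidean norms on the tangent spaces and a nondecreasing real function $m$ such that every member of $\mathbf L_{t,s}$ changes lengths by a factor of at most $e^{m(t)-m(s)}$. No continuity or measurability in time is assumed (Theorem 2.1).

(II) *Compact groups are the only obstruction to differentiating an invertible multidifferential.* In a suitable frame, either it is generated by a linear differential inclusion with countably many jumps, convex away from the jumps, or its sets along some sequence of nonoverlapping intervals converge to a nontrivial compact group (Theorem 3.2).

(III) *There is often a canonical adjoint relation, even when that obstruction is present.* Suppose the flow has an invertible multidifferential, is single-valued to first order, and has blow-ups with no nonlinear jumps in time. Then it has an explicit multidifferential $\mathcal J$ whose adjoint vectors are exactly those common to all multidifferentials (Theorem 5.3). For such flows, the maximum principle for $\mathcal J$ implies the one for every other multidifferential.

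(IV) For an integrably Lipschitz vector field, the differential inclusion that generates $\mathcal J$ is given by an explicit formula (Theorem 6.2).

Earlier work on nonsmooth adjoint equations goes from an infinitesimal object to a differential of the flow, as with Warga's derivate containers [17], Sussmann's variational generators [16], and the conservative Jacobians of Marx and Pauwels [11]. We go in the opposite direction. The closest result known to us is Rådström's [14], by which one-parameter semigroups of compact sets shrinking to the identity of a Lie group have convex generators. Our families are not autonomous and need not shrink.

Several of our tools are borrowed. The proof of (I) adapts the invariant ellipsoid argument for bounded linear groups (cf. [1]). The group in (II) is an analogue of the tail idempotents of Csiszár [4]. The proof of (III) combines the rigidity of nearly isometric maps [9, 5] with a variance argument in the spirit of Cassels [2]. The spiral of Example 1.2 is a standard example in that rigidity theory.

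## 2 Compatible families and their strain

Throughout, $T$ is a totally ordered set with least element $a$ and greatest element $b$. A *partition* of $[s,t]\subseteq T$ is a chain $s=t_0<\dots<t_N=t$, and the intervals $[t_{i-1},t_i]$ are its *cells*. Once a partition is fixed, we write $\mathbf L_i$ for $\mathbf L_{t_i,t_{i-1}}$, and likewise for other doubly indexed objects.

A *clock* is a nondecreasing function $m:T\to\mathbb R$. It is *gapless* if $m(T)$ is dense in $[m(a),m(b)]$. We use $\|\cdot\|$ for operator norms and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. A map $h$ is *$\lambda$-bi-Lipschitz* if $\lambda^{-1}|x-x'|\le|h(x)-h(x')|\le\lambda|x-x'|$.

Let $Y_t$, $t\in T$, be real linear spaces of dimension $n\ge1$. A *compatible family* $\mathcal L$ consists of nonempty compact sets $\mathbf L_{t,s}$ of linear maps $Y_s\to Y_t$, for $s\le t$, that satisfy (1.1) and $\mathbf L_{t,t}=\{I\}$. It is *invertible* if all these maps are isomorphisms.

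A *compatible selection* is a choice of $L_{t,s}\in\mathbf L_{t,s}$ with $L_{t,s}L_{s,r}=L_{t,r}$. An *adjoint vector* is a choice of $\zeta(t)\in Y_t^*$ with $\zeta(s)\in\zeta(t)\mathbf L_{t,s}$ for all $s\le t$. Every member of every $\mathbf L_{t,s}$ occurs in a compatible selection, and the adjoint vectors are exactly the maps $t\mapsto zL_{b,t}$, with $z\in Y_b^*$ and $L$ a compatible selection. Indeed, on a finite subset of $T$ the required selection is built by composing maps between consecutive points, and Tychonoff's theorem does the rest (cf. [15, Theorem 4.1]).

Suppose $\mathcal L$ is invertible and $E$ is a compatible selection. Identify $Y_a$ with $\mathbb R^n$. The family *in the frame $E$* is

$$K_{t,s}=E_{t,a}^{-1}\,\mathbf L_{t,s}\,E_{s,a}. \tag{2.2}$$

This is a compatible family of matrices, and $I\in K_{t,s}$. Hence $K_{t,s}$ grows with the interval $[s,t]$ and lies in $K_{b,a}$. We fix $\Lambda$ such that $\|L\|,\|L^{-1}\|\le\Lambda$ on $K_{b,a}$.

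**Theorem 2.1** *For every invertible compatible family there are Euclidean norms on the $Y_t$ and a clock $m$ such that*

$$\text{every } L\in\mathbf L_{t,s}\text{ is } e^{m(t)-m(s)}\text{-bi-Lipschitz.} \tag{2.3}$$

*One can take $m(b)-m(a)\le\frac12n(2n+3)\log\Lambda$.*

To prove this, we work with (2.2). Let $\bar B$ be the closed unit ball, and put

$$\Omega_t=\bigcup_{L\in K_{t,a}}L\bar B,\qquad Q_t=\int_{\Omega_t}xx^{\top}dx .$$

The compact sets $\Omega_t$ increase with $t$ and lie between $\bar B$ and $\Lambda\bar B$. So the matrices $Q_t$ are positive definite and nondecreasing. Define two clocks by

$$\alpha(t)=-\log\min_{L\in K_{t,a}}|\det L|,\qquad \beta(t)=\tfrac12\log\det Q_t .$$

Fix $s\le t$ and $L\in K_{t,s}$, and let $\Delta\alpha,\Delta\beta$ be the increments of these clocks over $[s,t]$. By (1.1) the minimum of $|\det|$ is multiplicative, so $|\det L|\ge e^{-\Delta\alpha}$. Since $L\Omega_s\subseteq\Omega_t$, a change of variables gives

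$$|\det L|\;LQ_sL^{\top}\le Q_t .$$

Thus the singular values of $\tilde L=Q_t^{-1/2}LQ_s^{1/2}$ are at most $e^{\Delta\alpha/2}$. Their product is $|\det L|e^{-\Delta\beta}\ge e^{-\Delta\alpha-\Delta\beta}$, so each is at least $e^{-(n+1)\Delta\alpha/2-\Delta\beta}$. This gives (2.3) for the norms $|Q_t^{-1/2}v|$ and the clock $m=\frac{n+1}2\alpha+\beta$.

The last assertion follows from $\alpha(a)=0$, $\alpha(b)\le n\log\Lambda$ and $Q_b\le\Lambda^{n+2}Q_a$. ∎

We call $\mathcal L$ *diffuse* if (2.3) holds for some Euclidean norms and some gapless clock. Invertible families of singletons are diffuse, with $m\equiv0$. So are the families generated by a linear differential inclusion with integrably bounded, compact convex coefficient sets, by Gronwall's inequality.

## 3 The differentiated form

Let $\tau$ be a clock with $\tau(a)=0$ and $\tau(b)=\ell$. Let $\Theta$ be the closure of $\tau(T)$, and call the components of $[0,\ell]\setminus\Theta$ *gaps*. Write $\lfloor r\rfloor=\max(\Theta\cap[0,r])$. A function or set-valued map on $[0,\ell]$ is *admissible* if it is bounded, measurable, and constant on each gap.

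For an admissible matrix function $A$ and $u\in\Theta$, let $M_A(\cdot,u)$ be the solution of

$$M(v)=I+\int_u^vA(r)M(\lfloor r\rfloor)\,dr,\qquad u\le v\le\ell . \tag{3.4}$$

Picard iteration gives existence and uniqueness, whence $M_A(w,u)=M_A(w,v)M_A(v,u)$ for $u\le v\le w$ in $\Theta$. This is a linear equation on a time scale in the sense of Hilger [7]. When there are no gaps, it is just $\dot M=AM$.

A *generator* of a compatible family of matrices, relative to $\tau$, is an admissible map $\mathbf A$ with nonempty compact values such that

(G.1) $\mathbf A(r)$ is convex for almost every $r\in\Theta$,

(G.2) the compatible selections of the family are exactly the families $M_A(\tau(t),\tau(s))$, where $A$ is an admissible selection of $\mathbf A$.

The adjoint vectors are then the maps $p\circ\tau$, where $p(u)=zM_A(\ell,u)$. Such a $p$ is Lipschitz and satisfies $-\dot p=pA$ almost everywhere on $\Theta$. Across a gap $]u,v[$ it satisfies $p(u)=p(v)(I+(v-u)A)$. This is what we mean by a differentiated form.

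**Lemma 3.1** *Let $\{K_{t,s}\}$ be an invertible compatible family of matrices such that $\|L-I\|\le\tau(t)-\tau(s)$ for all $L\in K_{t,s}$. Then it has a generator relative to $\tau$, with values in the unit ball.*

For the proof we may assume $\ell>0$. Let $\mathcal S$ be the set of admissible $A$ such that $\|A\|\le1$ a.e. and $M_A(\tau(t),\tau(s))\in K_{t,s}$ for all $s\le t$. Each $A\in\mathcal S$ yields a compatible selection.

Conversely, let $L$ be a compatible selection. The matrices $L_{t,a}$ and $L_{t,a}^{-1}=L_{b,a}^{-1}L_{b,t}$ are bounded. By the hypothesis, $M(\tau(t))=L_{t,a}$ is a well defined Lipschitz function. It extends to $\Theta$ with invertible values, and $\|M(v)M(u)^{-1}-I\|\le v-u$ for $u\le v$ in $\Theta$. Extend $M$ affinely over the gaps, and put $A(r)=\dot M(r)M(\lfloor r\rfloor)^{-1}$. Then $A$ is admissible, $\|A\|\le1$ a.e., and $M_A(v,u)=M(v)M(u)^{-1}$. So $L$ comes from a member of $\mathcal S$. In particular, $\mathcal S\ne\emptyset$.

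The set $\mathcal S$ is sequentially weak$^*$ closed in $L^\infty$. Indeed, if $A_j\to A$ weak$^*$, the functions $M_{A_j}(\cdot,u)$ are equi-Lipschitz, and each of their uniform limits solves (3.4). It follows that $\mathcal S$ is closed in $L^1$.

Consider the measurable sets $Z$ such that $1_ZA+1_{Z^c}A'\in\mathcal S$ whenever $A,A'\in\mathcal S$. They form an algebra, and since $\mathcal S$ is closed they form a $\sigma$-algebra. By (1.1), it contains every interval $[0,\tau(t)]$. It therefore contains the $\sigma$-algebra $\Sigma$ generated by $\lfloor\cdot\rfloor$ and the null sets. Up to null sets, the bounded $\Sigma$-measurable functions are the admissible ones.

By [6, Theorem 3.1], a nonempty closed subset of $L^1(\Sigma)$ that is stable under these substitutions is the set of integrable selections of a $\Sigma$-measurable closed-valued map. Call this map $\mathbf A$. It satisfies (G.2), and some sequence in $\mathcal S$ has values dense in $\mathbf A(r)$ for almost every $r$.

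Finally, the indicators of the sets $\{r\in\Theta:\sin jr>0\}\in\Sigma$ converge weak$^*$ to $\frac121_\Theta$. So for $A,A'\in\mathcal S$ we have $\frac12(A+A')\in\mathbf A$ almost everywhere on $\Theta$. Applying this to pairs from the dense sequence gives (G.1). ∎

**Theorem 3.2** *Let $\mathcal L$ be an invertible compatible family, written in the frame of a compatible selection as in (2.2). Then exactly one of the following holds:*

*(a) $\{K_{t,s}\}$ has a generator relative to some clock;*

*(b) there are nonoverlapping intervals $[s_j,t_j]$ such that $K_{t_j,s_j}$ converges, in the Hausdorff metric, to a compact group $G\ne\{I\}$.*

*Which one holds does not depend on the selection.*

We begin the proof by setting $\rho(K)=\max_{L\in K}\|L-I\|$. Let $V(s,t)$ be the supremum of $\sum_i\rho(K_i)$ over all partitions of $[s,t]$. A point is interior to at most one cell, so

$$V(r,s)+V(s,t)\le V(r,t)\le V(r,s)+V(s,t)+\Lambda+1 . \tag{3.5}$$

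The numbers $\rho(K_{t,s})$ and $\operatorname{diam}K_{t,s}$ agree within a factor $2$, and another selection changes the diameters by a bounded factor. So finiteness of $V(a,b)$ does not depend on the selection.

If $V(a,b)<\infty$, then (3.5) shows that Lemma 3.1 applies with $\tau(t)=V(a,t)$, and (a) holds. Moreover (a) excludes (b). For nonoverlapping intervals we have $\tau(t_j)-\tau(s_j)\to0$, and then (G.2) gives $K_{t_j,s_j}\to\{I\}$.

It remains to derive (b) from $V(a,b)=\infty$. Let $T^-=\{t:V(a,t)<\infty\}$ and $T^+=T\setminus T^-$. There are two cases.

- If $V(a,\cdot)$ is unbounded on $T^-$, then by (3.5) each $s\in T^-$ is followed by some $t\in T^-$ with $V(s,t)>1$.
- If it is bounded on $T^-$, take any $t\in T^+$. In a partition of $[a,t]$, the cells that meet $T^-$ make a bounded contribution. So $t$ is preceded by some $s\in T^+$ with $V(s,t)>1$.

In either case, iterating and concatenating partitions gives a strictly monotone sequence $(u_j)$ with

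$$\sum_j\rho(K^{j,j+1})=\infty . \tag{3.6}$$

Here $K^{i,k}$ is the set attached to the interval with endpoints $u_i$ and $u_k$.

Let $G_i$ be the closure of $\bigcup_{k>i}K^{i,k}$, and let $G=\bigcap_iG_i$. Given $i$, two members of $G$ can be approximated by members of $K^{i,k}$ and $K^{k,l}$, in whichever order we need. So their product lies in $G_i$. Thus $G$ is a compact subsemigroup of $GL(n)$, and hence a group. We have $K^{i,k}\to G_i$ as $k\to\infty$, and $G_i\to G$. So $K^{i_j,i_{j+1}}\to G$ for suitable $i_1<i_2<\cdots$.

Suppose $G=\{I\}$, and fix $i$ with $\rho(G_i)\le1/2n$. For $j\ge i$, choose $L_j\in K^{j,j+1}$ with $\|L_j-I\|=\rho(K^{j,j+1})$. One of the $2n^2$ functionals $\varphi(X)=\pm X_{kl}$ satisfies $\varphi(L_j-I)\ge\|L_j-I\|/n$.

Take finitely many $L_j$ that share the same $\varphi$, and list them chronologically as $R_1,\dots,R_q$. Since $I$ belongs to every $K_{t,s}$, the products $P_\nu=R_\nu\cdots R_1$ lie in $G_i$. With $P_0=I$, we obtain

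$$\frac1{2n}\ge\varphi(P_q-I)=\sum_\nu\varphi\big((R_\nu-I)P_{\nu-1}\big)\ge\Big(\frac1n-\frac1{2n}\Big)\sum_\nu\|R_\nu-I\| .$$

Hence $\sum_{j\ge i}\|L_j-I\|\le2n^2$, contrary to (3.6). So $G\neq\{I\}$. ∎

A nontrivial compact matrix group has an element of finite order greater than one. So (a) holds whenever no quotient $L^{-1}L'$ of members of the single set $\mathbf L_{b,a}$ has such an order.

## 4 Tangent flows

Let $\mathcal F$ be a flow on $n$-dimensional $C^1$ manifolds $X_t$. That is, we have set-valued maps $F_{t,s}$ from $X_s$ to $X_t$, with $F_{t,s}\circ F_{s,r}=F_{t,r}$ and $F_{t,t}=\mathrm{id}$. Fix a trajectory $\xi$, so that $\xi(t)\in F_{t,s}(\xi(s))$. Using charts, we identify a neighborhood of $\xi(t)$ with a neighborhood of $0$ in $Y_t=T_{\xi(t)}X_t$. We write $\bar B_\varepsilon$ for the closed ball of radius $\varepsilon$ about $0$.

We recall the definitions of [15]. A set-valued map on a compact set is *regular* if its graph is compact and every neighborhood of the graph contains the graph of a continuous map on that set. A compact set $\mathbf L$ is a *multidifferential* of $F$ at $(0,0)$ if, for every neighborhood $\mathbf L'$ of $\mathbf L$ and all small $\varepsilon$, there are a regular map $G_\varepsilon\subseteq F$ and a $C^1$ map $H_\varepsilon$, both on $\bar B_\varepsilon$, such that

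$$H_\varepsilon(0)=0,\qquad DH_\varepsilon\in\mathbf L',\qquad \sup_{|x|\le\varepsilon}\ \sup_{y\in G_\varepsilon(x)}|y-H_\varepsilon(x)|=o(\varepsilon).$$

A multidifferential of $\mathcal F$ along $\xi$ is a compatible family in which each $\mathbf L_{t,s}$ is a multidifferential of $F_{t,s}$.

We call $F$ *thin* if it contains a regular map defined on some $\bar B_\varepsilon$, its values near $0$ lie in the chart, and $\sup_{|x|\le\varepsilon}\operatorname{diam}F(x)=o(\varepsilon)$. Every continuous single-valued map defined near $0$ is thin. A flow is thin if all its maps are.

We call $F$ *asymptotically Lipschitz* if, for some $\lambda$,

$$|y-y'|\le\lambda|x-x'|+o(\varepsilon)$$

uniformly for $x,x'\in\bar B_\varepsilon$, $y\in F(x)$ and $y'\in F(x')$. A thin map with a multidifferential has this property, by comparison with $H_\varepsilon$.

Let $F$ be thin and asymptotically Lipschitz, and put $F^\varepsilon(x)=\varepsilon^{-1}F(\varepsilon x)$. Along any ultrafilter on $]0,1]$ converging to $0$, the maps $F^\varepsilon$ converge pointwise to a single-valued $\lambda$-Lipschitz map $g$ with $g(0)=0$. Using finite nets, one sees that the convergence is uniform on bounded sets. We call $g$ a *tangent map* of $F$. Using one ultrafilter for all the maps of a flow gives a *tangent flow* $\{g_{t,s}\}$, and $g_{t,s}\circ g_{s,r}=g_{t,r}$.

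**Lemma 4.1** *Let $F$ be thin and asymptotically Lipschitz. A nonempty compact set $\mathbf L$ is a multidifferential of $F$ if and only if, for every tangent map $g$ and all $R,\eta>0$, there is a $C^1$ map $H$ on $\bar B_R$ with $|H-g|\le\eta$ and $\operatorname{dist}(DH,\mathbf L)\le\eta$.*

For necessity, take $H(x)=\varepsilon^{-1}H_{R\varepsilon}(\varepsilon x)$. By thinness, its uniform distance on $\bar B_R$ from all values of $F^\varepsilon$ tends to zero. So it converges to $g$ along the ultrafilter.

For sufficiency, fix $\mathbf L'$. Let $\theta(\varepsilon)$ be the infimum of $\sup\{|y-H(x)|:|x|\le1,\ y\in F^\varepsilon(x)\}$ over the $C^1$ maps $H$ on $\bar B_1$ with $H(0)=0$ and $DH\in\mathbf L'$. The hypothesis, applied with $H-H(0)$ in place of $H$, shows that $\theta\to0$ along every ultrafilter converging to $0$. So $\theta(\varepsilon)\to0$. We obtain $H_\varepsilon$ by rescaling a map that attains the infimum within $\varepsilon$. For $G_\varepsilon$ we restrict a fixed regular map contained in $F$. ∎

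A thin flow has *finite strain* if there are Euclidean norms on the $Y_t$ and a clock $m$ such that, for each $s\le t$,

$$e^{m(s)-m(t)}|x-x'|-o(\varepsilon)\le|y-y'|\le e^{m(t)-m(s)}|x-x'|+o(\varepsilon) \tag{4.7}$$

uniformly for $x,x'\in\bar B_\varepsilon$, $y\in F_{t,s}(x)$ and $y'\in F_{t,s}(x')$. Equivalently, $F_{t,s}$ is asymptotically Lipschitz and all its tangent maps are $e^{m(t)-m(s)}$-bi-Lipschitz. The tangent maps are then onto, by invariance of domain.

**Theorem 4.2** *A thin flow with an invertible multidifferential $\mathcal L$ has finite strain, with any norms and clock for which $\mathcal L$ satisfies (2.3).*

Such norms and such a clock exist by Theorem 2.1. Fix a tangent map $g$ of $F_{t,s}$, points $x,x'$, and numbers $\lambda>e^{m(t)-m(s)}$ and $r>\lambda^2|x-x'|$. By Lemma 4.1, on the ball $B(x,r)$ the map $g$ is a uniform limit of $C^1$ maps $H$ with $\|DH\|,\|(DH)^{-1}\|\le\lambda$. Each such $H$ is $\lambda$-Lipschitz.

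By the classical continuation theorem (cf. [10]), the bound on $(DH)^{-1}$ implies that the local inverse of $H$ at $H(x)$ extends to a $\lambda$-Lipschitz right inverse $\Psi$ on $B(H(x),r/\lambda)$. Now $H$ maps $B(x,r/\lambda^2)$ into this ball, and $\Psi\circ H=\mathrm{id}$ there by uniqueness of lifts. Hence $|x-x'|\le\lambda|H(x)-H(x')|$. It remains to let $H\to g$ and $\lambda\downarrow e^{m(t)-m(s)}$. ∎

For a flow of finite strain, we identify each $Y_t$ isometrically with $\mathbb R^n$. A *cut* is a splitting of $T$ into nonempty sets $T^-<T^+$. A *jump* at the cut is a cluster point, for locally uniform convergence, of the maps $g_{t,s}$ of a tangent flow as $s$ increases in $T^-$ and $t$ decreases in $T^+$. The flow has *no nonlinear jumps* if all jumps of all tangent flows are linear.

This condition does not depend on the norms. Two systems of norms satisfying (4.7) are uniformly equivalent, because the surjections $g_{t,a}$ are uniformly bi-Lipschitz for both.

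If $\sup_{T^-}m=\inf_{T^+}m$, every jump at the cut is an isometry fixing $0$, and so is linear. Thus nonlinear jumps can occur at only countably many cuts, and *there are none if the clock is gapless*.

## 5 The canonical multidifferential

For a thin, asymptotically Lipschitz map $F$, let $\mathbf D(F)$ be the smallest closed set that contains $Dg(x)$ for almost every $x$, for each tangent map $g$ of $F$. For a flow, write $\mathbf D_{t,s}=\mathbf D(F_{t,s})$, and define $\mathcal J=\{\mathbf J_{t,s}\}$ by $\mathbf J_{t,t}=\{I\}$ and

$$\mathbf J_{t,s}=\operatorname{Clos}\bigcup_{s=t_0<\dots<t_N=t}\mathbf D_N\cdots\mathbf D_1 . \tag{5.8}$$

No convex hull is taken in (5.8). Yet smoothing a map averages its derivatives, so we must show that products of averages stay near $\mathbf J_{t,s}$. Two lemmas do this.

For a Lipschitz map $h$ and a ball $B$, let $\operatorname{Var}_B(h)=\min_P|B|^{-1}\int_B|Dh-P|^2$, where $P$ ranges over matrices. This is the variance of $Dh$ at a uniformly distributed point of $B$.

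**Lemma 5.1** *Let $h:B\to\mathbb R^n$ be Lipschitz on a ball $B\subset\mathbb R^n$. Suppose that, almost everywhere, $\det Dh$ has one fixed sign and all singular values of $Dh$ are within $d$ of $1$. Then $\operatorname{Var}_B(h)\le C_nd^2$.*

After a reflection the sign is positive, and then $\operatorname{dist}(Dh,SO(n))^2\le nd^2$. The rigidity theorem of Friesecke, James and Müller [5, Theorem 3.1] provides $P\in SO(n)$ with

$$\int_B|Dh-P|^2\le C\int_B\operatorname{dist}(Dh,SO(n))^2 .$$

By scaling, $C$ is the same for all balls. (For $n=1$ this is trivial.) ∎

The sign condition holds for bi-Lipschitz maps, since the local degree of a homeomorphism is constant. It also holds for $C^1$ maps with invertible derivative.

**Lemma 5.2** *Let $X_1,\dots,X_N$ be independent random matrices with means $\bar X_i$ and with $\|X_i\|\le e^{\delta_i}$, where $\delta_i\ge0$ and $\sum\delta_i\le\mu$. If $X_N\cdots X_1$ lies almost surely in a set $\mathbf P$, then*

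$$\operatorname{dist}(\bar X_N\cdots\bar X_1,\mathbf P)^2\le e^{2\mu}\sum_i\mathbb E|X_i-\bar X_i|^2 .$$

Indeed, $X_N\cdots X_1-\bar X_N\cdots\bar X_1$ is the sum of the terms

$$Z_i=\bar X_N\cdots\bar X_{i+1}(X_i-\bar X_i)X_{i-1}\cdots X_1 .$$

Each $Z_i$ has mean zero given $X_1,\dots,X_{i-1}$, so these terms are orthogonal in $L^2$. Also $|Z_i|\le e^\mu|X_i-\bar X_i|$. The squared distance is at most $\mathbb E|\sum Z_i|^2=\sum\mathbb E|Z_i|^2$. ∎

**Theorem 5.3** *Let $\mathcal F$ be a thin flow of finite strain along $\xi$, with no nonlinear jumps. Then:*

*(i) $\mathcal J$ is an invertible multidifferential of $\mathcal F$, and it satisfies (2.3) with the norms and clock of (4.7).*

*(ii) If $\mathcal L$ is any multidifferential of $\mathcal F$, invertible or not, then $z\mathbf J_{t,s}\subseteq z\mathbf L_{t,s}$ for all $s\le t$ and $z\in Y_t^*$. So the adjoint vectors of $\mathcal J$ are exactly those common to all multidifferentials.*

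*(iii) If $\mathcal L$ is a diffuse multidifferential of $\mathcal F$, then $\mathbf J_{t,s}\subseteq\mathbf L_{t,s}$ for all $s\le t$.*

The proof has five steps. We put $\mu=m(b)-m(a)$ and $\delta_i=m(t_i)-m(t_{i-1})$. The letter $C$ denotes constants depending only on $n$ and $\mu$.

*Step 1: $\mathcal J$ is compatible.* The members of $\mathbf D_{t,s}$, and therefore those of $\mathbf J_{t,s}$, are $e^{m(t)-m(s)}$-bi-Lipschitz. In particular, these sets are compact. Bi-Lipschitz maps preserve null sets, so the chain rule holds almost everywhere for $g_{t,s}\circ g_{s,r}$. It gives $\mathbf D_{t,r}\subseteq\mathbf D_{t,s}\mathbf D_{s,r}$.

So the products in (5.8) grow under refinement. In computing $\mathbf J_{t,r}$ we may therefore use only partitions that contain $s$, and (1.1) follows.

*Step 2: on suitable partitions the total variance is small.* Fix a tangent flow $g$, times $s<t$, and $0<\varepsilon\le1$. We claim that some partition of $[s,t]$ satisfies

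$$\sum_i\omega_i^2\le C\varepsilon,\qquad\text{where }\ \omega_i^2=\sup_B\operatorname{Var}_B(g_i). \tag{5.9}$$

Lemma 5.1 gives $\omega_i\le C\delta_i$, so $\sum\omega_i\le C$ for every partition. It is therefore enough to arrange that every $\omega_i\le C\varepsilon$.

Divide $[s,t]$ into the finitely many nonempty classes $\{r:k\varepsilon\le m(r)<(k+1)\varepsilon\}$, and take a partition that meets every class. If both ends of a cell lie in one class, then $\delta_i\le\varepsilon$ and we are done with that cell.

Otherwise the cell meets exactly two classes, and a cut separates them. For $s'\in T^-$ and $t'\in T^+$ in the cell,

$$g_i=g_{t_i,t'}\circ g_{t',s'}\circ g_{s',t_{i-1}},$$

and the outer factors are $e^\varepsilon$-bi-Lipschitz. Let $s',t'$ approach the cut and apply the Ascoli theorem. We obtain $g_i=h_2\circ P\circ h_1$, where $h_1,h_2$ are $e^\varepsilon$-bi-Lipschitz and $P$ is a jump. So $P$ is linear and $e^\mu$-bi-Lipschitz.

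Given a ball $B$ of radius $r$, choose a ball $B'\supseteq Ph_1(B)$ of radius $e^{\mu+1}r$. Let $P_1$ and $P_2$ be the means of $Dh_1$ on $B$ and of $Dh_2$ on $B'$. Almost everywhere on $B$,

$$|Dg_i-P_2PP_1|\le C\big(|Dh_1-P_1|+|(Dh_2)\circ P\circ h_1-P_2|\big).$$

Square, integrate over $B$, and change variables in the last term. This gives

$$\operatorname{Var}_B(g_i)\le C\big(\operatorname{Var}_B(h_1)+\operatorname{Var}_{B'}(h_2)\big)\le C\varepsilon^2,$$

by Lemma 5.1. So (5.9) holds.

*Step 3: proof of (i).* Keep this partition. Let $H_i(x)$ be the mean of $g_i$ over $B(x,r)$. Then $H_i$ is of class $C^1$, and $DH_i(x)$ is the mean of $Dg_i$ over the same ball. As $r\to0$, the composite $H=H_N\circ\dots\circ H_1$ converges uniformly to $g_{t,s}$.

For each $x$ we have $DH(x)=\bar X_N\cdots\bar X_1$, where $X_i$ is the value of $Dg_i$ at a uniformly distributed point of a certain ball. Choose these points independently. Almost surely $X_i\in\mathbf D_i$, and so $X_N\cdots X_1\in\mathbf J_{t,s}$. By Lemma 5.2 and (5.9),

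$$\operatorname{dist}(DH(x),\mathbf J_{t,s})^2\le C\varepsilon$$

for all $x$ and $r$. Since $g$ and $\varepsilon$ are arbitrary, Lemma 4.1 gives (i).

*Step 4: proof of (ii).* We use the familiar argument that compares subgradients with derivate containers (cf. [13]). Let $g$ be a tangent map of $F_{t,s}$ with derivative $P$ at $x_0$. Let $|z|=1$ and $\eta>0$. For small $r$, Lemma 4.1 gives $H$ with $\operatorname{dist}(DH,\mathbf L_{t,s})\le\eta$ such that

$$\psi(x)=z\big(H(x)-g(x_0)-P(x-x_0)\big)$$

satisfies $|\psi|\le\eta r$ on $\bar B(x_0,r)$. The function $\psi(x)+3\eta|x-x_0|^2/r$ is larger on the boundary of this ball than at its center. So it has an interior minimum, where $|zDH-zP|\le6\eta$.

Letting $\eta\to0$ gives $zP\in z\mathbf L_{t,s}$. Hence $z\mathbf D_{t,s}\subseteq z\mathbf L_{t,s}$ for every $z$. Apply this to the cells of a partition, starting from the last one, and use (1.1). We get $z\mathbf D_N\cdots\mathbf D_1\subseteq z\mathbf L_{t,s}$, which implies (ii).

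*Step 5: proof of (iii).* The sets $\mathbf D_{t,s}$ do not depend on the norms. By Theorem 4.2 we may therefore use the norms and the gapless clock of $\mathcal L$. Fix a tangent flow $g$ and a partition of $[s,t]$ with all $\delta_i\le\varepsilon$. For almost every $x$ we have $Dg_{t,s}(x)=P_N\cdots P_1$, where $P_i$ is the derivative of $g_i$ at some point $x_i$.

For small $r$, Lemma 4.1 gives a $C^1$ map $H$ on $B=\bar B(x_i,r)$ with $|H-g_i|\le r^2$ and $\operatorname{dist}(DH,\mathbf L_i)\le r$. On $B$, the map $H$ differs by $o(r)$ from an affine map with linear part $P_i$. By the divergence theorem, the mean of $DH$ over $B$ tends to $P_i$. By Lemma 5.1, its variance is at most $C(\delta_i+r)^2$.

Take a weak limit, as $r\to0$, of the distributions of $DH$. We obtain a random matrix $X_i$ with values in $\mathbf L_i$, mean $P_i$, and variance at most $C\delta_i^2$. Taking the $X_i$ independent, Lemma 5.2 and (1.1) give

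$$\operatorname{dist}(Dg_{t,s}(x),\mathbf L_{t,s})^2\le C\sum_i\delta_i^2\le C\varepsilon .$$

So $\mathbf D_{t,s}\subseteq\mathbf L_{t,s}$ for all $s\le t$, and (iii) follows from (5.8) and (1.1). ∎

Theorems 4.2 and 5.3 together give a metric characterization.

**Corollary 5.4** *A thin flow has a diffuse multidifferential if and only if it has finite strain with a gapless clock. In that case $\mathcal J$ is its smallest diffuse multidifferential.*

## 6 The maximum principle

We use the terminology of [15, §§5–6] for variations and cones. Let $W$ be an $\mathcal R$-compatible set of variational vectors for $\mathcal F$ along $\xi$. Let $S$ satisfy $\mathcal R\cap S=\{\xi(b)\}$, and let $\Gamma$ be an approximating cone for $S$ at $\xi(b)$ that is not a linear subspace. Under these hypotheses, [15, Theorem 6.1] says that each multidifferential of $\mathcal F$ has an adjoint vector $\zeta$ with

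$$\zeta(b)\ne0,\qquad\zeta(b)\le0\text{ on }\Gamma,\qquad\zeta(t)v\ge0\text{ for }(t,v)\in W. \tag{6.10}$$

Applying it to $\mathcal J$ reverses the order of the quantifiers.

**Theorem 6.1** *Under the above hypotheses, suppose that $\mathcal F$ is thin, has finite strain, and has no nonlinear jumps. Then there is one $\zeta$ that satisfies (6.10) and is an adjoint vector of every multidifferential of $\mathcal F$. It never vanishes, and in the norms of (4.7) it satisfies $\big|\log|\zeta(t)|-\log|\zeta(s)|\big|\le m(t)-m(s)$ for $s\le t$.*

We now compute $\mathcal J$ in the Lipschitz case. Let $T=[a,b]\subset\mathbb R$. Let $f(x,t)$ be measurable in $t$ and $k(t)$-Lipschitz in $x$ on a tube around an integral curve $\xi$, with $k$ integrable. By Gronwall's inequality, Corollary 5.4 applies to the flow of $f$. Put

$$\phi_{t,s}(x)=\int_s^t\big(f(\xi(r)+x,r)-f(\xi(r),r)\big)\,dr,\qquad\mathbf C_{t,s}=\operatorname{co}\mathbf D(\phi_{t,s}).$$

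**Theorem 6.2** *For such an $f$, the Hausdorff limit*

$$\mathbf A(t)=\lim_{\delta\downarrow0}\ \delta^{-1}\mathbf C_{t+\delta,t} \tag{6.11}$$

*exists for almost every $t$. The set $\mathbf J_{t,s}$ consists of the values at $t$ of the solutions of $\dot M\in\mathbf AM$, $M(s)=I$. The adjoint vectors common to all multidifferentials of the flow of $f$ are exactly the absolutely continuous solutions of $-\dot\zeta(t)\in\zeta(t)\mathbf A(t)$.*

To prove this, we may assume $\xi\equiv0$ and $k\ge1$. Write $\kappa_{t,s}=\int_s^tk$. Constants may now depend on $\kappa_{b,a}$.

For a fixed ultrafilter, let $g$ be the tangent flow and let $\psi_{t,s}$ be the tangent map of $\phi_{t,s}$. Then $\psi_{t,s}$ is $\kappa_{t,s}$-Lipschitz, and $\psi_{t,r}=\psi_{t,s}+\psi_{s,r}$. So $\mathbf C_{t,s}$ is bounded by $\kappa_{t,s}$, is continuous in $(s,t)$, and satisfies $\mathbf C_{t,r}\subseteq\mathbf C_{t,s}+\mathbf C_{s,r}$.

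Fix a linear functional on matrices, and let $c(s,t)$ be its maximum on $\mathbf C_{t,s}$. The function $\gamma(t)=\liminf_{\delta\downarrow0}c(t,t+\delta)/\delta$ is measurable, with $|\gamma|\le Ck$ a.e. Given $\eta>0$, almost every point is the left end of arbitrarily short intervals $[u,v]$ with $c(u,v)\le\int_u^v(\gamma+\eta)$. By Vitali's theorem, finitely many disjoint such intervals fill $[s,t]$ up to a set on which $\int k\le\eta$. Using subadditivity and letting $\eta\to0$, we find $c(s,t)\le\int_s^t\gamma$. So the lower limit is a limit at the Lebesgue points of $\gamma$.

Applying this to a countable dense set of functionals shows that (6.11) exists almost everywhere, and that

$$\mathbf C_{t,s}\subseteq\int_s^t\mathbf A . \tag{6.12}$$

For a measurable map $\mathbf B$ with compact convex values bounded by a multiple of $k$, let $\mathbf M^{\mathbf B}_{t,s}$ be the reachable set at $t$ of $\dot M\in\mathbf BM$, $M(s)=I$. These sets form a diffuse compatible family. With $d_H$ the Hausdorff distance, Gronwall's inequality gives

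$$|g_{t,s}(x)-x-\psi_{t,s}(x)|\le C\kappa_{t,s}^2|x|,\qquad d_H\Big(\mathbf M^{\mathbf B}_{t,s},\,I+\int_s^t\mathbf B\Big)\le C\kappa_{t,s}^2 . \tag{6.13}$$

Take a partition of $[s,t]$ with all $\kappa_i\le\varepsilon$. Let $H_i(x)$ be $x$ plus the mean of $\psi_i$ over $B(x,\varepsilon)$, and let $H=H_N\circ\dots\circ H_1$. Each $H_i$ is $e^{\kappa_i}$-Lipschitz, and $DH_i\in I+\mathbf C_i$. Summing the errors given by (6.12) and (6.13), we get

$$|H(x)-g_{t,s}(x)|\le C\varepsilon(1+|x|),\qquad \operatorname{dist}(DH,\mathbf M^{\mathbf A}_{t,s})\le C\varepsilon .$$

By Lemma 4.1, $\mathbf M^{\mathbf A}$ is a multidifferential. By Theorem 5.3(iii), $\mathbf J_{t,s}\subseteq\mathbf M^{\mathbf A}_{t,s}$.

In particular, $\|L-I\|\le C\kappa_{t,s}$ on $\mathbf J_{t,s}$. Apply Lemma 3.1 with the gapless clock $C\kappa_{t,a}$, and return to the original time variable. We obtain a convex-valued $\mathbf B$ such that $\mathcal J=\mathbf M^{\mathbf B}$, and the compatible selections of $\mathcal J$ are the fundamental matrices of the selections of $\mathbf B$.

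By (6.13), the maps $\sum_i(g_i-\mathrm{id})$ converge locally uniformly to $\psi_{t,s}$ as $\varepsilon\to0$. Their derivatives lie almost everywhere within $C\varepsilon$ of the compact convex set $\int_s^t\mathbf B$. Passing to weak$^*$ limits gives $\mathbf C_{t,s}\subseteq\int_s^t\mathbf B$. So $\mathbf A\subseteq\mathbf B$ a.e., and therefore $\mathbf M^{\mathbf A}=\mathcal J=\mathbf M^{\mathbf B}$.

The second estimate in (6.13) now gives $\mathbf A=\mathbf B$ a.e. The description of the adjoint vectors follows from Theorem 5.3(ii) and Filippov's measurable selection lemma. ∎

If $f$ is autonomous and $\xi$ is constant, $z\mathbf A$ is the Michel–Penot subdifferential [12] of $zf$, which is the set in Ioffe's multiplier rule [8]. In general, (6.11) averages in time *before* differentiating in space, and this can make the set smaller.

## 7 Applications

Consider first Example 1.3. Integrating the sine in time gives $\phi_{t,s}(x)=(t-s)|x|+o(|x|)$. The only tangent map is $(t-s)|x|$, so $\mathbf A(t)=[-1,1]$. Theorem 6.2 now gives the claims made in the introduction.

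Next, let $f$ be an integrably bounded Carathéodory vector field that satisfies, on a tube around an integral curve $\xi$,

$$|\langle f(x,t)-f(y,t),x-y\rangle|\le k(t)|x-y|^2,\qquad k\in L^1 . \tag{7.14}$$

Differentiating the squared distance between two solutions shows that the flow maps are single-valued near $\xi$ and $\exp(\int_s^tk)$-bi-Lipschitz. So Corollary 5.4 and Theorem 6.1 apply. Condition (7.14) bounds only the symmetric part of $D_xf$, and $f$ need not be Lipschitz.

Example 1.2 satisfies (7.14) with $k=\frac12$. Take $T=[0,1]$ and $\sigma=t-s>0$. Then $F_{t,s}(x)=xe^{i\sigma\log|x|}$, and its tangent maps are its composites with all rotations. In orthonormal polar frames its derivative is $\left(\begin{smallmatrix}1&0\\ \sigma&1\end{smallmatrix}\right)$. So $\mathbf D_{t,s}$ is the set of all $L\in SL(2,\mathbb R)$ with $\log\|L\|=\operatorname{arsinh}(\sigma/2)$. It follows that

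$$\mathbf J_{t,s}=\{L\in SL(2,\mathbb R):\|L\|\le e^{(t-s)/2}\}\qquad\text{for }s<t .$$

One inclusion comes from $\operatorname{arsinh}u\le u$. For the other, multiply diagonal members of the $\mathbf D_i$ over fine partitions, and use invariance under rotations on both sides.

This is alternative (b) of Theorem 3.2, with $G=SO(2)$. Every map from $[0,1]$ to the unit circle is an adjoint vector of $\mathcal J$, and hence of every multidifferential of this flow. A family with a generator, in whatever frame, has at most continuum many adjoint vectors, since each is determined by a Lipschitz function $p$. So no multidifferential of this flow has a differentiated form.

We close by showing that the restrictions in Theorem 5.3 are needed.

*Thinness.* The flow of the inclusion $\dot x\in[0,1]x$ has the two diffuse multidifferentials $\{1\}$ and $\{e^{t-s}\}$ along $x\equiv0$. They have no nonzero adjoint vector in common.

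*Absence of nonlinear jumps.* Let $T=\{0,1\}$ and $F_{1,0}(x)=\max(x,2x)$. The strain is finite, and $\mathbf J_{1,0}=\{1,2\}$. In dimension one, Lemma 4.1 and the intermediate value theorem show that a totally disconnected set can be a multidifferential only if all tangent maps are linear. So $\mathcal J$ is not a multidifferential.

*Finite strain.* Consider $\dot x=-2^j\operatorname{sgn}x$ for $2^j\le|x|<2^{j+1}$, $j\in\mathbb Z$, along $x\equiv0$. The flow maps are increasing and nonexpansive, so $\mathbf L_{t,s}=[0,1]$, for $s<t$, is a noninvertible multidifferential. The flow commutes with $x\mapsto2x$. Its tangent flows are therefore rescaled copies of it, and they are continuous in time. For $0<t-s<1$ the tangent maps are nonlinear, with slopes $\frac12$ and $1$. So $\mathbf J_{t,s}=\{0,1,\frac12,\frac14,\dots\}$, which again is not a multidifferential.

*Diffuseness in (iii).* By [15, Example 2.1], a small sphere of matrices centered at $I$ is a multidifferential of the identity map of $\mathbb R^2$. For the identity flow on $[0,1]$, let $\mathbf L_{t,s}$ be this sphere when $s<\frac12\le t$, and $\{I\}$ otherwise. This multidifferential is invertible, and $\mathbf L_{1,0}$ is disjoint from $\mathbf J_{1,0}=\{I\}$. By (ii), it nevertheless admits every adjoint vector of $\mathcal J$.
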